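# The Sample Complexity of 1-Identification in Game Trees with Multiple Winning Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-identification, an agent searches for one arm whose mean exceeds a threshold. This is the one-move case of a basic problem in Monte Carlo tree search: find a winning strategy in a game tree with noisy leaves, or report that none exists. We determine how the cost of this search depends on the number, position and margins of the winning moves. For every pattern in which at most half of the moves at each winning position are guaranteed to win, we prove a lower bound given by an explicit recursion. One algorithm, which does not know the pattern, attains this bound up to polylogarithmic factors, at every fixed depth and for every $\delta\le 0.1$. At constant confidence, the complexity is the effective resistance of a series–parallel network. In that regime a second procedure loses only two logarithms in total, and a constant factor per level.

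## 1 Introduction

### 1.1 Model & Problem Formulation

A game tree has $K$ leaves, all at depth $d\ge1$. Each internal node is labelled MAX or MIN. Nodes at the same depth share their label and their number of children, which is at least two. We write $k$ for the number of MIN levels.

Each leaf $a$ is an arm with unknown mean $\mu_a\in[-1,1]$ and $1$-sub-Gaussian noise. Together they form an instance $\nu$. Node values are obtained from the means by the minimax rule, and the threshold is normalized to $0$. An instance is *positive* or *negative* according to the sign of its root value.

A *strategy* at node $v$ is the set of leaves reached from $v$ by keeping one child at each MAX node and all children at each MIN node. It is *winning* if all its leaves have positive means. Strategies at $v$ have a common size $s_v$, and $s:=s_{\rm root}$. A tree with a single MAX node gives ordinary 1-identification.

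**Online model and algorithms.** An algorithm pulls leaves adaptively and may be randomized. It stops after $\tau$ pulls and outputs a strategy or $\textsf{None}$. Throughout, $\delta\in(0,0.1]$ and $\Lambda:=\log(1/\delta)$. The letter $C$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, are universal.

**Definition 1 ($\delta$-PAC).** An algorithm is $\delta$-PAC if, with probability at least $1-\delta$, it stops and outputs a winning strategy on each positive instance, and $\textsf{None}$ on each negative instance.

Negating the rewards and exchanging MAX with MIN turns negative instances into positive ones. All bounds below transfer in this way, so we state them for positive instances.

**Instance classes.** A *relabeling* $\sigma$ is an automorphism of the tree. For a margin vector $\gamma\in[0,1]^K$, define
$$\mathcal S(\gamma):=\{\nu:\ \text{for some relabeling }\sigma,\ \mu_{\sigma(a)}\ge\gamma_a\text{ whenever }\gamma_a>0\}.$$
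Call a node *marked* if its subtree contains a leaf with $\gamma_a>0$. We call $\gamma$ *sparse* if:

- the root is marked;
- all children of a marked MIN node are marked;
- at most half of the children of each MAX node are marked.

Thus $\gamma$ prescribes a family of winning strategies and their margins, and leaves the rest of the tree arbitrary. Suppose that in an instance at most half of the moves win at every winning MAX node. Then the margins on its winning strategies form a sparse vector.

**Objective.** We seek the optimal expected number of pulls on each class $\mathcal S(\gamma)$, and one algorithm that attains it on all classes at once.

### 1.2 Literature Review

We first define our complexity measures. Let $v$ have $b$ children, indexed by $u$, and use the conventions $1/0=\infty$ and $1/\infty=0$. The *resistance* is
$$R_a=\gamma_a^{-2}\ \ (\text{leaf}),\qquad R_v=\frac{b}{\sum_u 1/R_u}\ \ (\text{MAX}),\qquad R_v=\sum_uR_u\ \ (\text{MIN}).\tag{1}$$
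Put $R(\gamma):=R_{\rm root}$. This is the effective resistance of a network that joins the children of MAX nodes in parallel and those of MIN nodes in series. In it, leaf $a$ has resistance $\gamma_a^{-2}$ times the product of the degrees of its MAX ancestors.

To account for $\delta$, we define a *screening cost* $S_v(x)$ for each level $x\in(0,\infty]$. Informally, it is the cost of checking that $v$ can be solved with about $x$ further pulls. At a leaf, $S_a(x)=\gamma_a^{-2}$ if $\Lambda\gamma_a^{-2}\le x$, and $S_a(x)=\infty$ otherwise. At an internal node, let $S_{(1)}(y)\ge\dots\ge S_{(b)}(y)$ be the sorted values of its children, and set
$$\tilde S_v(x)=\frac b{\sum_u1/S_u(x)}\ \ (\text{MAX}),\qquad \tilde S_v(x)=\max_{1\le r\le b}\ \sum_{i=1}^{\lfloor b/r\rfloor}S_{(ir)}(x/r)\ \ (\text{MIN}).\tag{2}$$
Then $S_v(x)=\tilde S_v(x)$ if $\tilde S_v(x)\le x$, and $S_v(x)=\infty$ otherwise. The function $S_v$ is non-increasing, and $S_v(\infty)=R_v$. Our main measure is
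$$J(\gamma,\delta):=\inf\{x:\ S_{\rm root}(x)<\infty\}.$$
For an instance, $R(\nu)$ and $J(\nu,\delta)$ are computed with $\gamma_a=\max\{\mu_a,0\}$. By monotonicity, $\nu\in\mathcal S(\gamma)$ implies $R(\nu)\le R(\gamma)$ and $J(\nu,\delta)\le J(\gamma,\delta)$.

Li and Cheung (2026) handle multiple qualified arms at depth one. For means sorted in decreasing order, they show that the complexity is $\min_j\{\Lambda/\mu_j^2+H(j)\}$ up to logarithms, where $j$ ranges over the qualified arms and $H(j)\le 4K/(j\mu_j^2)$. At depth one, our measure is
$$J=\min_j\max\Big\{\frac{\Lambda}{\mu_j^2},\ \frac K{\sum_{a\le j}\mu_a^2}\Big\}.$$
Up to logarithms, this is their trade-off with the unqualified arms placed at the threshold.

For deeper trees, Teraoka et al. (2014), Kaufmann and Koolen (2017) and Huang et al. (2017) give gap-dependent bounds for finding the best move. These bounds sum over all $K$ leaves. Nameki et al. (2026) study the thresholding problem and obtain optimality as $\delta\to0$, a limit that ignores the cost of the search. Saks and Wigderson (1986) treat the noiseless worst case. To our knowledge, no matching non-asymptotic bounds beyond depth one account for multiple winning moves.

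| Work | Setting | Bound |
|---|---|---|
| Li and Cheung (2026) | $d=1$ | $\tilde\Theta(\min_j\{\Lambda/\mu_j^2+H(j)\})$ |
| Kaufmann and Koolen (2017) | any $d$, best move | a sum over all $K$ leaves |
| Nameki et al. (2026) | any $d$ | optimal as $\delta\to0$ |
| This work | fixed $d$, any $\delta$, sparse $\gamma$ | $\tilde\Theta(J(\gamma,\delta))$ |
| This work | fixed $d$, noiseless, sparse $\gamma$ | $\Theta(R(\gamma))$ |

### 1.3 Main Contribution

Our lower bound holds even for algorithms that know $\gamma$ and only report the sign of the root.

**Theorem 1.** For every sparse $\gamma$ and every $\delta$-PAC algorithm, some $\nu\in\mathcal S(\gamma)$ with unit-variance Gaussian rewards satisfies
$$\mathbb E_\nu\tau\ \ge\ \Omega\Big(10^{-4d}\max\Big\{R(\gamma),\ \frac{\Lambda}{\Lambda+\log K}\,J(\gamma,\delta)\Big\}\Big).$$

Algorithm 1 in Section 3 takes only the tree and $\delta$ as input.

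**Theorem 2.** Algorithm 1 is $\delta$-PAC.

**Theorem 3.** On every positive instance $\nu$, with $R=R(\nu)$ and $J=J(\nu,\delta)$, Algorithm 1 satisfies
$$\mathbb E_\nu\tau\le\min\Big\{J\cdot\big(C\log(KR)\big)^{6d+3},\quad C\,40^kR\,\log^2(2\cdot40^kR)\,\Lambda\Big\}.$$

At each fixed depth, $J$ is therefore the sample complexity of every sparse class, up to a polylogarithmic factor that does not grow with $1/\delta$. In the second bound, the power of the logarithm does not grow with the depth. Without noise, the logarithms disappear.

**Theorem 4.** Suppose that a pull reveals the sign of a leaf, and give every positive leaf margin $1$. One algorithm finds a winning strategy with at most $40^kR(\nu)$ expected pulls on every positive instance. For every sparse $\gamma\in\{0,1\}^K$, every $\delta$-PAC algorithm needs $\Omega(10^{-4d}R(\gamma))$ expected pulls on some instance in $\mathcal S(\gamma)$.

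The recursion for $J$ simplifies at constant confidence and for equal margins.

**Proposition 5.** We have $R\le J\le2^d\Lambda R$. If all positive margins equal $\Delta$, then
$$\max\{R,\ s\Lambda/\Delta^2\}\le J\le\max\{2^dR,\ s\Lambda/\Delta^2\}.$$

For example, take an alternating $b$-ary tree of fixed depth $2k$. Suppose a fraction $\alpha\le1/2$ of the moves at each marked MAX node win with margin $\Delta$. The sample complexity is then $\tilde\Theta\big(\sqrt K(\alpha^{-k}+\Lambda)/\Delta^2\big)$.

At depth one, Li and Cheung compete with algorithms that know the *entire* instance up to relabeling. That benchmark is unattainable at depth two, which is why our classes prescribe only the winning strategies.

**Proposition 6.** Let $\delta=0.1$. For infinitely many $K$ there is a depth-two tree with the following property. For every $\delta$-PAC algorithm, there is a Gaussian instance on which it needs $\Omega(K)$ expected pulls, averaged over relabelings. Another $\delta$-PAC algorithm needs only $O(K^{3/4}\log K)$ on every relabeling of that instance.

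### 1.4 Literature Review on Other Related Works

Kaufmann et al. (2018) motivate the depth-one problem by game tree search. Degenne and Koolen (2019) develop the asymptotic theory of multiple correct answers. Simchowitz et al. (2017) and Katz-Samuels and Jamieson (2020) prove moderate-confidence bounds for unstructured arms. The gap-entropy conjecture was recently settled by Aronow et al. (2026) and Yao et al. (2026). Li, Nguyen and Jun (2026) study depth-two trees under a fixed budget.

Several of our tools have precedents.

- Measuring hardness by Hellinger distance per query follows Ben-David and Blais (2020). Lemma 10 is due to Jayram (2009).
- Our decoys generalize the hard inputs of Saks and Wigderson (1986).
- Our MAX test is a form of bracketing (Katz-Samuels and Jamieson, 2020) and of universal restarts (Luby et al., 1993). Our MIN test uses Levin's work-investment idea (see Goldreich, 2014).
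- Separating exploration from exploitation follows Li and Cheung (2025).
- The race in Algorithm 2 is in the spirit of Bernoulli factories (Keane and O'Brien, 1994).

Effective resistance appears in *quantum* formula evaluation (Jeffery and Kimmel, 2017). Ben-Eliezer et al. (2025) prove failures of instance optimality, akin to Proposition 6, for other search problems.

## 2 Lower Bound of Sample Complexity, for Positive Instances

Rewards in this section are unit-variance Gaussian. A *prior* at $v$ is a finitely supported distribution on the means below $v$. A *sampler* is a randomized rule that makes a bounded number of pulls. Its transcript records its internal randomness, pulls and rewards. Under a prior $\pi_z$, let $P_z$ be the law of the transcript and $t_z$ the expected number of pulls. Write $\mathsf h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Both $\mathsf h^2$ and ${\rm KL}$ are jointly convex, and $\mathsf h^2\le{\rm KL}$.

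**Definition 2.** A pair $(\pi_0,\pi_1)$ is *$w$-hard on side $z$* if $\mathsf h^2(P_0,P_1)\le t_z/w$ for every sampler. It is *$w$-hard* if this holds for both $z=0$ and $z=1$.

Put $c=10^{-4}$, $\eta=\delta/(2K)$ and $\Lambda'=\log(1/\eta)$.

**Lemma 7.** Let $\gamma$ be sparse, let $v$ be a marked node of height $\ell$, and let $x\in(0,\infty]$. There are priors $\pi_1,\pi_0,\pi_-$ at $v$ with the following properties.

1. Every vector in the support of $\pi_1$ meets the positive margins of $\gamma$ below $v$, after a relabeling.
2. The pair $(\pi_0,\pi_1)$ is $c^{\ell+1}S_v(x)$-hard. If $S_v(x)=\infty$, then $\pi_0=\pi_1$.
3. Under $\pi_-$, the value of $v$ is negative except with probability at most $\eta$ times the number of nodes in its subtree.
4. Every sampler satisfies ${\rm KL}(P_0\|P_-)\le\Lambda't_0/(c^{\ell+1}x)$.

For $x=\infty$, we have $\pi_0=\pi_-$, and $v$ is negative with probability one under this prior.

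The prior $\pi_0$ is a decoy. It resembles the true subtree $\pi_1$ and may even be winning, but certifying it costs about $x$ pulls. At a MAX node we hide each true child among its decoys. At a MIN node we replace $r$ children by decoys of level $x/r$. These two operations produce the two recursions in (2). The full proof is in Appendix A.

**Proof of Theorem 1.** Apply Lemma 7 at the root, and let $t$ be the algorithm's expected number of pulls under $\pi_1$. Some $\nu\in\mathcal S(\gamma)$ has $\mathbb E_\nu\tau\ge t$, and we may assume $t<\infty$. Truncate the algorithm after $\lfloor4t\rfloor$ pulls. Let $\mathcal E$ be the event that it has declared the instance positive by then. Markov's inequality gives $P_1(\mathcal E)\ge0.65$.

First take $x=\infty$. Then $P_0(\mathcal E)\le0.1$, so $\mathsf h^2(P_0,P_1)\ge(\sqrt{0.65}-\sqrt{0.1})^2>1/5$. Property 2 gives $t\ge c^{d+1}R(\gamma)/5$.

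Next take $x=J(\gamma,\delta)/2$, so that $\pi_0=\pi_1$. The tree has at most $2K$ nodes, so property 3 gives $P_-(\mathcal E)\le2\delta$. By data processing,
$${\rm KL}(P_1\|P_-)\ge0.65\log\frac1{2\delta}-\log2\ge0.15\Lambda.$$
Property 4 gives $t\ge0.15\,c^{d+1}x\Lambda/\Lambda'$. ∎

## 3 Algorithm Design for the Upper Bound of the Sample Complexity

An *explorer* either fails or proposes a strategy $P$, with a label $\varepsilon_a\in(0,1]$ for each $a\in P$. The proposal is *valid* if $\mu_a>\varepsilon_a/2$ for all $a\in P$. We use two explorers, one for each bound in Theorem 3.

> **Algorithm 1.** Run four copies of the loop below, taking turns one pull at a time. There is one copy for each explorer and each player. The copies for MIN negate the rewards and exchange the labels MAX and MIN.
>
> For epoch $j=1,2,\dots$, using fresh samples:
> 1. *Exploration.* Run the explorer. If it fails, go to the next epoch.
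> 2. *Exploitation.* Pull each $a\in P$ afresh $\lceil32\varepsilon_a^{-2}\log(100|P|2^j/\delta)\rceil$ times. If every empirical mean is at least $\varepsilon_a/4$, stop all copies. A copy for MAX outputs $P$, and a copy for MIN outputs $\textsf{None}$.

### 3.1 The screening explorer

In epoch $j$, put
$$x_j=2^j\Lambda,\qquad L=c_0(\lceil\log_2K\rceil+j),\qquad A_\ell=L^{4\ell+2},$$
where $c_0$ is a large universal integer.

The procedure $\mathrm{Test}(v,x)$ runs in steps, each a pull or an idle step. It either accepts or idles forever. At height $\ell$, it starts idling if it has not accepted within $A_\ell x$ steps. Random choices are independent across pairs $(v,x)$. Within an epoch all choices and rewards are stored, so repeating a test replays it exactly.

- **Leaf $a$.** Go through $\varepsilon=1,\frac12,\frac14,\dots$ as long as $\Lambda\varepsilon^{-2}\le4x$. Read the batch of $L\varepsilon^{-2}$ rewards assigned to $(a,\varepsilon)$. Accept with label $\varepsilon$ if its mean is at least $3\varepsilon/4$.
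- **MAX node.** Order the children uniformly at random. In stage $n=1,2,\dots$, advance $\mathrm{Test}(u,x)$ for the child $u$ in position $i$ to $\lfloor n/i\rfloor$ steps. Accept when some child accepts.
- **MIN node.** For each power of two $r\le b$, select each child independently with probability $\min\{1,L/r\}$. Run $\mathrm{Test}(u,x/r)$ in round-robin on the selected children that have not yet accepted at this level. Move to the next $r$ when none remain (if $r=1$) or at most $6L$ remain (if $r\ge2$). Accept after the last $r$.

If $\mathrm{Test}({\rm root},x_j)$ accepts, the explorer calls $\mathrm{Build}({\rm root},x_j)$, defined as follows.

- At a leaf, return the leaf and its label.
- At a MAX node, call $\mathrm{Build}(u,x)$ on the child that accepted.
- At a MIN node, test each child $u$ at the levels $x/r$, for powers of two $r\le b$, in increasing order of level. Run each test up to its cutoff. Let $x_u$ be the first level that accepts. Return the union of the strategies $\mathrm{Build}(u,x_u)$.

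The explorer fails if it exceeds $L^{6d+3}x_j$ steps, or if its proposal has $\Lambda\sum_{a\in P}\varepsilon_a^{-2}>4L^{2d}x_j$.

### 3.2 The resistance explorer

The screening explorer loses logarithms at every level. To avoid this, we build *attempts*: procedures that are cheap on every instance and succeed with probability proportional to $1/R_v$. At a MAX node it suffices to attempt a random child. A MIN node is harder. All its children must succeed, their success rates are unknown, and some rates may be zero. We view their attempts as coins, with heads meaning success.

> **Algorithm 2 (Series).** Input: $M$ coins.
> 1. Order the coins uniformly at random. Put $w_i=\sqrt{i/M}$ and $T_1=\sqrt M$. Fail with probability $1-1/T_1$.
> 2. For $i=1,\dots,M$, put $a_i=w_iT_i$ and do the following.
>    - *Race.* Repeat until heads appears: with probability $1/(1+a_i)$ fail, and otherwise flip coin $i$.
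>    - *Measure.* Flip coin $i$ until heads appears again. If this takes $X_i$ flips, put $T_{i+1}=T_i+X_i/w_i$.
> 3. Succeed.

**Lemma 8.** For all head probabilities $\beta_1,\dots,\beta_M\in[0,1]$, Algorithm 2 makes at most $8$ flips in expectation. It succeeds with probability at least $1/(5\sum_m\beta_m^{-1})$.

The reason is that a rare success pays for a long continuation. Weighting each surviving run by $T_i$ gives a probability measure, and this bounds both the cost and the success probability.

At a MAX node, $\mathrm{Attempt}(v)$ attempts a uniformly random child. At a MIN node, it runs Algorithm 2 with fresh attempts on the children as flips. On success it returns the union of the strategies found in the races.

In epoch $j$, put $B=2^j$. A leaf attempt picks $i\in\{0,\dots,j\}$ with probability $4^{-i}/2$, and fails with the remaining probability. With $\varepsilon=2^{-i}$, it makes $\lceil32\varepsilon^{-2}\log(100B)\rceil$ pulls. It succeeds with label $\varepsilon$ if their mean is at least $3\varepsilon/4$. The explorer repeats $\mathrm{Attempt}({\rm root})$ until one attempt succeeds, and fails once it has used $B$ pulls.

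Theorems 2–4 are proved in Appendix B, and Propositions 5 and 6 in Appendix C.

## 4 Conclusion

At every fixed depth, $J$ determines the cost of finding one of many winning strategies up to polylogarithmic factors. At constant confidence, $J$ is an effective resistance.

Two limitations remain. First, our classes give no credit for losing moves that are easy to refute, whereas the depth-one bound of Li and Cheung (2026) does. Second, our bounds lose factors exponential in $d$. Some such loss is inherent in these formulas. A single winning strategy in a binary tree has $R=K$, yet the noiseless tree can be solved with $O(K^{0.754})$ queries (Saks and Wigderson, 1986).

## A Proof of Lower Bound

### A.1 Preparation

We repeatedly use the following observation. Suppose the means outside a subtree are drawn from a fixed prior, independently of those inside. A sampler on the whole tree is then also a sampler on the subtree, because the other pulls can be simulated internally. Bounds for the subtree therefore apply with $t_z$ counting only the pulls inside it.

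We also use the pointwise inequality
$$p\le2q+2(\sqrt p-\sqrt q)^2.\tag{3}$$

**Lemma 9.** A pair that is $w$-hard on one side is $(w/24)$-hard.

*Proof.* Say it is hard on side $0$. Truncate the sampler after $\lfloor w/4\rfloor$ pulls, and mark the truncated quantities by primes. By (3), $t_0'\le2t_1+(w/2)\mathsf h'^2$. Together with $\mathsf h'^2\le t_0'/w$, this gives $\mathsf h'^2\le4t_1/w$.

The event $E=\{\tau>w/4\}$ is determined by the truncated transcript, and the two transcripts agree outside $E$. By (3) and Markov's inequality,
$$\mathsf h^2\le\mathsf h'^2+P_0(E)+P_1(E)\le3\mathsf h'^2+3P_1(E)\le24t_1/w.\qquad∎$$

**Lemma 10 (Jayram, 2009).** Let $r$ disjoint blocks of leaves be drawn independently, each from one of two priors. Let $P_I$ be the transcript law when exactly the blocks in $I$ use their second prior. Then
$$\mathsf h^2(P_\emptyset,P_{[r]})\le4\sum_i\mathsf h^2(P_\emptyset,P_{\{i\}}).$$

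*Proof.* Add empty blocks so that $r$ is a power of two. The transcript density factorizes over blocks, so $p_{\{i\}}p_{\{j\}}=p_\emptyset p_{\{i,j\}}$. Hence $\mathsf h^2(P_\emptyset,P_{\{i,j\}})=\mathsf h^2(P_{\{i\}},P_{\{j\}})$.

Vectors in a Hilbert space satisfy $\sum_{1\le i<j\le r}\|y_i-y_j\|^2\le r\sum_i\|y_i-y_0\|^2$. A uniformly random perfect matching contains each pair with probability $1/(r-1)$. So we can merge the blocks in pairs while multiplying the sum on the right of the lemma by at most $r/(r-1)$. Iterate, and use $\prod_{i\ge1}2^i/(2^i-1)<4$. ∎

The next lemma says that a prior which resembles an expensive decoy is itself expensive to certify.

**Lemma 11.** Suppose $(\pi_0,\pi_1)$ is $y$-hard, and ${\rm KL}(P_0\|P_-)\le\Lambda't_0/y$ for every sampler. Put $\pi_*=(1-\eta)\pi_-+\eta\pi_1$. Then ${\rm KL}(P_1\|P_*)\le38\Lambda't_1/y$ for every sampler.

*Proof.* Define
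$$F(p,q)=\sup_{f\le\Lambda'}\{pf-q(e^f-1)\},\qquad D(P,Q)=\int F(p,q).$$
Then $0\le F\le\Lambda'p+q$. Dropping the constraint on $f$ shows that $D\le{\rm KL}$.

For fixed $q>0$, the function $G(z)=F(z^2,q)$ has derivative $2z\min\{\log(z^2/q),\Lambda'\}$. Hence $G(z)-(\Lambda'+2)z^2$ is concave on $\mathbb R$. As $G\ge0$, we get
$$G(z')\le G(z')+G(2z-z')\le2G(z)+(2\Lambda'+4)(z'-z)^2.$$
Integrating gives, for every sampler,
$$D(P_1,P_-)\le2\,{\rm KL}(P_0\|P_-)+(2\Lambda'+4)\,\mathsf h^2(P_0,P_1).\tag{4}$$

Truncate the sampler after $\lfloor y\rfloor$ pulls, and put $E=\{\tau>y\}$. Hardness gives $\mathsf h'^2\le t_1/y$, and then (3) gives $t_0'\le4t_1$. Since $\Lambda'\ge2$, inequality (4) yields
$$D':=D(P_1',P_-')\le12\Lambda't_1/y.$$
Choosing $f=-\mathbb 1_E$ in the definition of $D'$ shows that $P_-(E)\le2(D'+P_1(E))$. For the untruncated sampler we therefore have
$$D(P_1,P_-)\le D'+\Lambda'P_1(E)+P_-(E)\le38\Lambda't_1/y.$$

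Finally, choose $f=\log(p_1/p_*)$, which is at most $\Lambda'$. The map $\rho\mapsto\rho/(1-\eta+\eta\rho)$ is concave, so Jensen's inequality with $\rho=p_1/p_-$ gives $\int p_-e^f\le1$. Thus ${\rm KL}(P_1\|P_*)=\int p_1f\le D(P_1,P_-)$. ∎

### A.2 Proof of Lemma 7

We use induction on the height $\ell$.

**Leaf.** Let $\pi_1$ and $\pi_-$ be point masses at $\gamma_a$ and $-\gamma_a$. Their KL divergence, in either direction, is $2\gamma_a^2$ per pull. If $S_a(x)<\infty$, take $\pi_0=\pi_-$. Otherwise $\gamma_a^2<\Lambda/x$, and we take $\pi_0=\pi_1$. All four properties follow.

At an internal node, we first construct priors that satisfy properties 1 and 3, together with
$$(\pi_0,\pi_1)\text{ is }\frac{c^\ell\tilde S_v(x)}{192}\text{-hard},\qquad{\rm KL}(P_0\|P_-)\le\frac{\Lambda't_0}{c^\ell x}.\tag{5}$$
Unless stated otherwise, subtrees are drawn independently.

**MAX node.** For each marked child $u$, take its priors at level $x$. Put $w_u=c^\ell S_u(x)$ and $G=\sum_u1/w_u$. Assign to $u$ a block of $n_u=\lceil b/(2Gw_u)\rceil$ child positions, with $n_u=1$ if $w_u=\infty$. Sparsity gives $\sum_un_u\le b/2+b/2=b$. All means in unused positions are $-1$.

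Under $\pi_0$, every position in block $u$ uses $\pi_0^u$. Under $\pi_-$, every such position uses $\pi_-^u$. Under $\pi_1$, one uniformly random position in each block uses $\pi_1^u$, and the others use $\pi_0^u$. Property 1 is clear, and property 3 is a union bound.

If $G=0$, then $\pi_0=\pi_1$. Otherwise, switch only block $u$ from $\pi_0$ to $\pi_1$. By convexity, the resulting squared Hellinger distance is at most
$$t_0^{(u)}/(n_uw_u)\le2Gt_0^{(u)}/b,$$
where $t_0^{(u)}$ counts the pulls in that block. Lemma 10 gives $\mathsf h^2(P_0,P_1)\le8Gt_0/b$. Since $b/G=c^\ell\tilde S_v(x)$, Lemma 9 gives the first part of (5).

The log-likelihood ratio of $P_0$ to $P_-$ is a sum over positions. Applying property 4 at each position gives the second part.

**MIN node.** Let $r$ attain the maximum in (2), with $r=1$ if $x=\infty$. Take the children's priors at level $x/r$, and put $w_u=c^\ell S_u(x/r)$. Sort the children by decreasing weight and deal them cyclically into $r$ groups. Each group has total weight at least
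$$W:=\sum_iw_{(ir)}=c^\ell\tilde S_v(x).$$
In each group, independently choose one child with probability proportional to its weight. If the group contains a child of infinite weight, choose such a child.

Under $\pi_1$, every child uses $\pi_1^u$. Under $\pi_0$, the $r$ chosen children use $\pi_0^u$ instead. The prior $\pi_-$ agrees with $\pi_0$, except that one of the chosen children, picked uniformly, uses $\pi_-^u$. Properties 1 and 3 follow.

If $W=\infty$, then $\pi_0=\pi_1$. Otherwise, by convexity, switching only group $g$ from $\pi_1$ to $\pi_0$ gives squared Hellinger distance at most $t_1^{(g)}/W$. Lemmas 10 and 9 show that the pair is $(W/96)$-hard.

For the KL bound, condition on the $r$ chosen children, and let $t^{(u)}$ be the conditional expected number of pulls below $u$ under $\pi_0$. Joint convexity and property 4 give
$${\rm KL}(P_0\|P_-)\le\mathbb E\Big[\frac1r\sum_{u\text{ chosen}}\frac{\Lambda't^{(u)}}{c^\ell x/r}\Big]\le\frac{\Lambda't_0}{c^\ell x}.$$

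**Passing from $\tilde S$ to $S$.** If $\tilde S_v(x)\le x$ or $\tilde S_v(x)=\infty$, then (5) proves the lemma. Otherwise, Lemma 11 applies with $y=c^\ell x/192$. Replace $\pi_0$ by $\pi_1$, and $\pi_-$ by $\pi_*$. This adds at most $\eta$ to the probability in property 3. Property 4 holds because $38\cdot192\le1/c$.

For $x=\infty$ this replacement never occurs, and both constructions preserve the final assertion of the lemma. ∎

## B Proof of Upper Bound

### B.1 Properties of the screening explorer

Here $S_v$ is computed with $\gamma_a=\max\{\mu_a,0\}$.

**Lemma 12.** If $x_j>J(\nu,\delta)$, the screening explorer returns a valid proposal in epoch $j$ with probability at least $0.95$.

*Proof.* Only the levels $x_j/2^i$ with $1\le2^i\le K$ are used, and each leaf has at most $j+2$ relevant batches. So there are $O(KL^2)$ events invoked below. Each fails with probability at most $2e^{-L/32}$. For large $c_0$, they all hold with probability at least $0.95$.

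**Validity.** We require every batch mean at precision $\varepsilon$ to have error less than $\varepsilon/4$. Then every label satisfies $\mu_a>\varepsilon_a/2$.

**Running time of Test.** We claim that if $S_v(x)<\infty$ at height $\ell$, then $\mathrm{Test}(v,x)$ accepts within $A_\ell S_v(x)$ steps. Since $S_v(x)\le x$, the cutoff does not interfere. Write $S=S_v(x)$.

A leaf accepts no later than the precision $\varepsilon\in(\mu_a/2,\mu_a]$. That precision is permitted because $\Lambda\mu_a^{-2}\le x$. The test takes at most $6L/\mu_a^2\le A_0S$ steps.

At a MAX node, sort the children's values as $S_{[1]}\le\dots\le S_{[b]}$. Let $m$ attain $y=\min_m(b/m)S_{[m]}$. Summing the inequalities $1/S_{[i]}\le b/(iy)$ gives $y\le(1+\log b)S\le LS$.

Except with probability $e^{-L}$, one of the best $m$ children has position at most $2Lb/m$. By induction, it accepts by stage $2LA_{\ell-1}y$. The first $n$ stages take at most $nL$ steps. So the test takes at most $2L^3A_{\ell-1}S\le A_\ell S$ steps.

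At a MIN node, fix $r$ and put $z=S_{(r)}(x/r)$, so that $z\le S$. By (2),
$$\sum_u\min\{S_u(x/r),z\}\le(r-1)z+r\sum_iS_{(ir)}(x/r)\le2rS.$$
A sum $Z$ of independent $[0,1]$-valued variables satisfies $\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EZ$. We may therefore require two events:

- at most $6L$ of the $r-1$ children with the largest values are selected;
- the sum of $\min\{S_u(x/r),z\}$ over the selected children is at most $12LS$.

On the first event, the phase for $r$ ends within $A_{\ell-1}z$ rounds. On both, it takes at most $12LA_{\ell-1}S$ steps. There are at most $L$ phases, so the claim follows.

**Running time of Build.** At a MIN node, let $F_r$ count the children for which $\mathrm{Test}(u,x/r)$ never accepts. This set of children is independent of the selection made at $(v,x)$.

If $F_r>24rL$, the expected number of selected children in this set is at least $24L$. By a Chernoff bound, more than $6L$ of them are selected, except with probability $e^{-3L}$. On these events, acceptance of $\mathrm{Test}(v,x)$ implies $F_r\le24rL$ for every power of two $r\le b$. Acceptance also implies $F_1=0$, so every $x_u$ exists.

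A child with $x_u=x/r$ and $2r\le b$ was rejected at level $x/(2r)$. There are at most $48rL$ such children. The children at the smallest level contribute at most $2x$ in total. Hence
$$\sum_ux_u\le48Lx\log_2b+2x\le L^2x.$$
It follows that the levels passed to Build at depth $i$ sum to at most $L^{2i}x_j$.

Finding $x_u$ takes at most $2A_dx_u$ steps. So the explorer uses at most $A_dx_j(1+2dL^{2d})\le L^{6d+3}x_j$ steps. A leaf accepted at level $x$ has $\Lambda\varepsilon_a^{-2}\le4x$, so $\Lambda\sum_{a\in P}\varepsilon_a^{-2}\le4L^{2d}x_j$.

Since $x_j>J$ gives $S_{\rm root}(x_j)<\infty$, the root test accepts. Neither failure condition is triggered. ∎

### B.2 Properties of the resistance explorer

**Proof of Lemma 8.** First suppose that all $\beta_m>0$, and put $H=\sum_m1/\beta_m\ge M$. Condition on the order of the coins. Let $g_i$ be the geometric law of the waiting time for heads on coin $i$, and let $\theta_i$ be its mean. Its second moment is at most $2\theta_i^2$.

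Summing a geometric series shows that race $i$ is won with probability $a_i/(a_i+\theta_i)$. The race uses $a_i\theta_i/(a_i+\theta_i)$ flips in expectation. So step $i$, including the measurement, has conditional expected cost $2a_i\theta_i/(a_i+\theta_i)$.

Define a probability law $\mathbb Q$ on $(X_1,\dots,X_M)$ by
$$\mathbb Q(X_i=n\mid X_1,\dots,X_{i-1})=g_i(n)\,\frac{a_i+n}{a_i+\theta_i}.$$
We have $T_{i+1}/T_i=(a_i+X_i)/a_i$, and the algorithm survives its first line with probability $1/T_1$. Multiplying the transition probabilities therefore gives
$$\Pr(\text{reach step }i\text{ with }X_1,\dots,X_{i-1})=\frac{\mathbb Q(X_1,\dots,X_{i-1})}{T_i},\tag{6}$$
where reaching step $M+1$ means success. From now on, $\mathbb E_{\mathbb Q}$ also averages over the order.

*Success probability.* Given the order and the past, $X_i$ has mean at most $(a_i\theta_i+2\theta_i^2)/(a_i+\theta_i)\le2\theta_i$ under $\mathbb Q$. Hence
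$$\mathbb E_{\mathbb Q}T_{M+1}\le\sqrt M+\frac{2H}M\sum_i\sqrt{M/i}\le5H.$$
By (6) and Jensen's inequality, the success probability is $\mathbb E_{\mathbb Q}[1/T_{M+1}]\ge1/(5H)$.

*Cost.* By (6) and $a_i=w_iT_i$, the expected number of flips is
$$2\sum_iw_i\,\mathbb E_{\mathbb Q}\Big[\frac{\theta_i}{a_i+\theta_i}\Big].$$
The conditional law of $X_i$ under $\mathbb Q$ has an increasing likelihood ratio with respect to $g_i$. Given the order, we can thus couple the $X_i$ with independent variables $Y_i\sim g_i$ such that $Y_i\le X_i$. As $w_i$ is increasing, $a_i\ge Y_1+\dots+Y_{i-1}$.

For any $y\ge0$, the Cauchy–Schwarz inequality gives, conditionally on the order,
$$\mathbb E\frac{Y_i}{y+Y_i}\ge\frac{\theta_i^2}{\mathbb E[Y_i(y+Y_i)]}\ge\frac{\theta_i}{2(y+\theta_i)}.$$
After averaging over the order, the $Y_i$ are exchangeable. Therefore
$$\mathbb E_{\mathbb Q}\frac{\theta_i}{a_i+\theta_i}\le2\,\mathbb E\frac{Y_i}{Y_1+\dots+Y_i}=\frac2i.$$
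The expected cost is at most $4\sum_iw_i/i\le8$.

If some $\beta_m=0$, the success bound is trivial. The probability of making at least $n$ flips is a polynomial in $\beta$, so the cost bound extends by Fatou's lemma. ∎

**Lemma 13.** Suppose every leaf attempt uses at most $\kappa$ expected pulls and succeeds at leaf $a$ with probability at least $\zeta\gamma_a^2$. Then repeating $\mathrm{Attempt}({\rm root})$ until success uses at most $40^k\kappa R(\gamma)/\zeta$ expected pulls.

*Proof.* Let the subtree of $v$ have $i$ MIN levels. We show by induction that an attempt at $v$ costs at most $8^i\kappa$ in expectation and succeeds with probability at least $\zeta/(5^iR_v)$.

A MAX node averages its children's costs and success probabilities, which matches (1). At a MIN node we apply Lemma 8. The costs multiply because each call is chosen before its fresh randomness is drawn. Wald's identity for the repetitions at the root completes the proof. ∎

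### B.3 Proof of Theorems 2, 3 and 4

**Proof of Theorem 3.** By the sub-Gaussian tail bound and a union bound, a valid proposal passes exploitation with probability at least $0.99$. Also, $\tau$ is at most four times the number of pulls that any one copy needs. So it suffices to analyze the two copies for MAX separately.

*Screening copy.* Let $L_j$ be the value of $L$ in epoch $j$. The explorer's two failure conditions ensure that the epoch, including exploitation, costs at most $2L_j^{6d+3}x_j$.

Let $j^*$ be the first epoch with $x_j>J$. Since $J\ge\Lambda$, we have $x_{j^*}\le2J$. Proposition 5 and $2^d\le K$ give $L_{j^*}=O(\log(KR))$.

By Lemma 12, each epoch from $j^*$ onward stops with probability at least $0.9$. Moreover,
$$(L_{j^*+i}/L_{j^*})^{6d+3}\le(1+i/d)^{9d}\le9^{9d}e^i.$$
The series $\sum_i(0.1\cdot2e)^i$ converges. Summing over the epochs gives the first bound.

*Resistance copy.* A leaf attempt in epoch $j$ costs $O(j^2)$ pulls in expectation. If $\mu_a\ge2^{-j}$, the precision $\varepsilon\in(\mu_a/2,\mu_a]$ is available, so the attempt succeeds with probability at least $\mu_a^2/9$.

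Setting the margins below $2^{-j}$ to zero lowers each leaf conductance $1/R_a$ by at most $4^{-j}$. Written in conductances, both recursions in (1) have nonnegative partial derivatives that sum to at most one. So the root conductance also drops by at most $4^{-j}$. If $4^j\ge2R$, the resistance at most doubles.

By Lemma 13 and Markov's inequality, the explorer succeeds with probability at least $0.9$ whenever $2^j\ge Cj^240^kR$. This holds for all $j\ge j^*$, for some $j^*$ with
$$2^{j^*}=O\big(40^kR\log^2(2\cdot40^kR)\big).$$
At most $B$ leaf batches are drawn, and each yields an invalid label with conditional probability at most $1/(100B)$. So each epoch from $j^*$ onward stops with probability at least $0.88$.

Every proposal satisfies $|P|\le B$ and $32\log(100B)\sum_{a\in P}\varepsilon_a^{-2}\le B$, because those pulls were made during exploration. Hence epoch $j$ costs $O(2^j\Lambda)$. Summing over the epochs gives the second bound. ∎

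**Proof of Theorem 2.** By Theorem 3 and its mirror image for MIN, the algorithm stops almost surely on every positive or negative instance. A wrong output requires a proposal containing a leaf whose mean is nonpositive for the proposing player. In epoch $j$, such a proposal passes exploitation with probability at most $\delta/(100\cdot2^j)$. Summing over the epochs and the four copies bounds the error probability by $\delta/25$. ∎

**Proof of Theorem 4.** For the upper bound, let a leaf attempt be a single pull, and apply Lemma 13 with $\kappa=\zeta=1$.

For the lower bound, the two signs of a leaf satisfy $\mathsf h^2=2\Pr(\text{the leaf is pulled})\le2t_z$. This is the only fact about rewards used in the case $x=\infty$ of Lemma 7 and of the proof of Theorem 1. ∎

## C Proof of the Propositions

**Proof of Proposition 5.** Taking $r=1$ in (2) shows by induction that $S_v(x)\ge R_v$. A finite $S_v(x)$ is at most $x$, so $J\ge R$. For equal margins, taking $r=b$ shows that $S_v(x)<\infty$ forces $x\ge s_v\Lambda/\Delta^2$.

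For the upper bounds, let $v$ have height $\ell$. In the general case, call a finite $x$ *adequate* for $v$ if $x\ge2^\ell\Lambda R_v$. In the equal-margin case, require instead that $x\ge\max\{2^\ell R_v,s_v\Lambda/\Delta^2\}$. We show that adequacy implies $S_v(x)\le2^\ell R_v$. This is clear at a leaf.

At a MAX node, any child for which $x$ is inadequate has $R_u>2R_v$. Such children contribute at most half of $\sum_u1/R_u=b/R_v$. Hence $\tilde S_v(x)\le2^\ell R_v$.

At a MIN node, any child for which $x/r$ is inadequate has $R_u>R_v/r$. So it is among the $r-1$ children with the largest resistances. It follows that $S_{(ir)}(x/r)\le2^{\ell-1}R_{(ir)}$ for all $i\ge1$, where the resistances are also sorted decreasingly. Hence $\tilde S_v(x)\le2^{\ell-1}R_v$.

In both cases $\tilde S_v(x)\le x$, which completes the induction. ∎

**Proof of Proposition 6.** Take a MAX root with $b$ children, each a MIN node over $M=b^3$ leaves, so that $K=b^4$. Put $m_i=(b+i)/(2b)$. In instance $\nu_j$, the leaves below child $i$ have mean $m_i$, except that for each $i\ne j$ one of them has mean $-m_i$.

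*An algorithm tuned to $j$.* In trial $n=1,2,\dots$, estimate one leaf below each child to within $1/(5b)$, with joint success probability $0.9$. This takes $O(b^3\log b)$ pulls. Propose the child whose estimate is closest to $m_j$, with all labels equal to $1$. Then run the exploitation step of epoch $n$.

On every relabeling of $\nu_j$, each trial succeeds with probability at least $0.8$. Interleaving the trials with Algorithm 1 gives a $\delta$-PAC algorithm whose expected cost on these instances is $O(b^3\log b)$.

*An arbitrary algorithm.* Apply a random relabeling before running it. Let $t$ be its largest expected cost over $\nu_1,\dots,\nu_b$. We may assume $t<\infty$, and we truncate the algorithm after $\lfloor4t\rfloor$ pulls.

Let $P_j$ be its transcript law on $\nu_j$, with the negative leaves placed uniformly. Let $P_0$ be the law when every child has one uniformly placed negative leaf. As in the proof of Theorem 1, $\mathsf h^2(P_0,P_j)>1/5$.

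The two laws differ only in the prior below child $j$. By convexity, that pair of priors is $(M/2)$-hard on the positive side, so it is $(M/48)$-hard by Lemma 9. Under $P_0$, the algorithm therefore makes at least $M/240$ expected pulls below each child. Hence $4t\ge bM/240=K/240$. ∎
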